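# Les problèmes héréditaires de sous-graphe induit définis par un nombre fini d'obstructions sont approximables à rapport $(\log\Delta)^{1-o(1)}/\Delta$

Claude

*Autonomous unpublished manuscript*

**Résumé.** Pour toute propriété héréditaire non triviale définie par un nombre fini de sous-graphes induits interdits, nous approchons le sous-graphe induit de poids maximum à rapport $\Omega(\log\Delta/(\Delta(\log\log\Delta)^5))$, où $\Delta$ est le degré maximum. L'algorithme est probabiliste, de temps moyen polynomial. Sous la conjecture des jeux uniques, et si $\mathbf{NP}\not\subseteq\mathbf{BPP}$, l'exposant de $\log\Delta$ est optimal pour cette classe de problèmes.

# Finitely defined hereditary induced-subgraph problems are approximable within $(\log\Delta)^{1-o(1)}/\Delta$

**Abstract.** We study the problem of finding a maximum-weight induced subgraph with a given hereditary property in a graph of order $n$ and maximum degree $\Delta$. The best general ratio known to us is of order $1/\Delta$. We obtain ratio $\Omega(\log\Delta/(\Delta(\log\log\Delta)^5))$ for every non-trivial property defined by finitely many forbidden induced subgraphs, and also for perfect, chordal, interval and comparability subgraphs. The algorithm is randomized and runs in expected polynomial time, with no restriction on $\Delta$. It rests on a Ramsey-type theorem: a graph with no induced copy of a fixed graph contains an induced, locally tree-like union of few cliques on $\Omega(n\log\Delta/(\Delta(\log\log\Delta)^2))$ vertices.

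We then prove two hardness results for large fixed $\Delta$, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$. No non-trivial hereditary property that holds for all edgeless graphs admits a ratio better than $O(\log^2\Delta/\Delta)$. Under the Unique Games Conjecture, maximum $K_r$-free induced subgraph, $r\ge4$, does not admit ratio $(\log\Delta)^{1+15/(r-2)}/\Delta$. Under these assumptions, the exponent of $\log\Delta$ in our algorithm is therefore optimal for the class.

**Keywords:** approximation algorithm, hereditary property, induced subgraph, maximum degree, Ramsey theory, hardness of approximation.

## Table of Contents

1. Introduction
2. Preliminary reductions
3. Towards a logarithmic gain: large unions of cliques
4. The main result
5. A limit on the ratio for hereditary problems
6. Maximum $K_r$-free induced subgraph

## 1 Introduction

### 1.1 The problems considered and the notation

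A property $\Pi$ is a class of graphs. It is *hereditary* if it is closed under taking induced subgraphs, and *non-trivial* if it contains infinitely many graphs and misses infinitely many. We write $\Pi$ also for the problem of finding a largest vertex set $S$ with $G[S]\in\Pi$, and W$\Pi$ for its version with positive integer vertex weights. The ratio of an algorithm is the value of its solution divided by the optimum, so larger ratios are better.

We call a non-trivial hereditary property *admissible* if membership of a $k$-vertex graph can be decided in time $2^{O(k)}$ and at least one of the following holds.

- **(a)** $\Pi$ is defined by finitely many forbidden induced subgraphs. Examples are claw-free graphs, diamond-free graphs, line graphs, cographs, split graphs and *cluster graphs* (disjoint unions of cliques).
- **(b)** $\Pi$ excludes the line graph of some tree. Examples are interval, permutation, comparability and $l$-colorable graphs.
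- **(c)** $\Pi$ excludes all sufficiently long induced cycles. Examples are chordal, weakly chordal and distance-hereditary graphs.
- **(d)** $\Pi$ is the class of perfect graphs.

We use the following notation for a graph $G=(V,E)$ of order $n$.

- $\beta(G)$, $\beta_w(G)$: the optimal values of $\Pi$ and W$\Pi$.
- $\Gamma(v)$, $\Gamma[v]$: the open and closed neighborhoods of $v$.
- $x(A)$: the sum $\sum_{v\in A}x_v$, for a vector $x$.
- $\Delta$: an upper bound on the degrees.
- $L=\log\Delta$ and $\lambda=\log L$, with logarithms in base 2.

Since $\Delta$ is only an upper bound, we assume that it exceeds a suitable constant. Hidden constants may depend on $\Pi$. Our algorithms are of Las Vegas type: the guarantee always holds, and the expected running time is polynomial.

### 1.2 Contributions and earlier work

Demange and Paschos [9] treated the problems W$\Pi$ as one class and reduced them to their unweighted versions. They then sought ratios beyond the order $1/\Delta$, for unbounded $\Delta$, for independent set, clique and $l$-colorable subgraph. We ask whether such ratios exist throughout the class.

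Much is known for independent set. Semidefinite programming gives ratio $\Omega(L/(\Delta\lambda))$ [13, 16]. Bansal, Gupta and Guruganesh [3] reach $L^2/(\Delta\lambda^{O(1)})$ in time exponential in $\Delta$, and $O(L^2/\Delta)$ is a hardness bound [2, 4]. For unweighted problems whose property excludes a clique, ratio $\Omega(L/\Delta)$ follows from clique removal [15] and the recent proof [21] of the conjecture of [1], made algorithmic in [8].

These methods return independent sets, and so they fail when $\Pi$ contains large cliques. For instance, a line graph is claw-free, but its independence number can be $O(n/\Delta)$. For a general property, the best ratio we know is about $3/\Delta$, due to Halldórsson and Lau [14]. We know of no ratio $\omega(1/\Delta)$ for claw-free, chordal or perfect subgraphs. The general hardness results of Lund and Yannakakis [20] and of Feige and Kogan [11] are expressed in terms of $n$.

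Our main result, theorem 2 in section 4, is that **W$\Pi$ is approximable within $\Omega(L/(\Delta\lambda^5))$ for every admissible $\Pi$**. Section 2 contains the reductions it needs. Section 3 proves its combinatorial core, theorem 1. Up to powers of $\lambda$, that theorem extends the logarithmic gain known for clique-free graphs to graphs excluding an arbitrary induced subgraph, with tree-like unions of cliques in place of independent sets.

The last two sections give limits for large fixed $\Delta$, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Theorem 3 bounds the achievable ratio by $O(L^2/\Delta)$ for every non-trivial hereditary property containing all edgeless graphs. Theorem 4 also assumes the Unique Games Conjecture [18], of which a proof was recently announced [22]. It excludes ratio $L^{1+15/(r-2)}/\Delta$ for $K_r$-free subgraphs.

Thus, under these assumptions, the best exponent of $\log\Delta$ lies between 1 and 2 for every admissible property containing all edgeless graphs, and neither bound can be improved for the class. We do not determine the exponent of each individual property. Nor do we settle the case of hereditary properties that are not admissible.

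## 2 Preliminary reductions

### 2.1 From weighted to unweighted instances

The following reduction uses weight classes, as in [9]. The degree bound lets us combine solutions from many classes.

**Proposition 1.** *Let $\mathcal C\subseteq\Pi$ be closed under disjoint union, and let $\rho\le L/\Delta$. Suppose that an algorithm has ratio $\rho$ for $\Pi$ on graphs of maximum degree at most $\Delta$, and always returns a member of $\mathcal C$. Then W$\Pi$ is approximable within $\Omega(\rho/\lambda)$, again by members of $\mathcal C$.*

**Proof.** Put $V_i=\{v:2^i\le w_v<2^{i+1}\}$ and $b=\lceil\lambda\rceil+1$. Fix a residue modulo $b$, and process the non-empty classes with that residue from heaviest to lightest. In each class, discard the neighbors of previously selected vertices and run the algorithm on what remains. The union $A$ of the solutions induces a member of $\mathcal C$.

Let $S$ be optimal. Its non-discarded vertices in these classes weigh at most $2w(A)/\rho$. Every discarded vertex has a neighbor in $A$ that is at least $L$ times heavier. The discarded vertices therefore weigh at most $\Delta w(A)/L\le w(A)/\rho$. The best residue gives ratio $\rho/(3b)$. ∎

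### 2.2 Properties excluding a cluster graph

**Lemma 1.** *Let an admissible property $\Pi$ exclude the disjoint union of $t$ copies of $K_t$, where $t\ge3$. Suppose that we can find an independent set whose weight is at least $\rho$ times that of a heaviest $K_t$-free induced subgraph. Then W$\Pi$ is approximable within $\Omega(\min\{\rho,L/\Delta\})$.*

**Proof.** Partition every $\Gamma[v]$ into $O(\Delta/L)$ sets of at most $L$ vertices, and solve W$\Pi$ exhaustively on each set. This takes polynomial time. The best solution found has weight $\Omega(L/\Delta)\max_v\beta_w(G[\Gamma[v]])$.

Let $S$ be optimal. If $\Pi$ excludes an edgeless graph, then $S$ is covered by $O(1)$ closed neighborhoods, and we are done.

Otherwise independent sets are feasible. Take a maximal family of disjoint, mutually non-adjacent copies of $K_t$ in $G[S]$. It has fewer than $t$ members. Hence $S$ is the union of a $K_t$-free set and a set covered by $t^2$ closed neighborhoods. One of the two carries half the weight. ∎

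### 2.3 Clique systems

A *cycle of length* $\ell\ge2$ in a family of sets consists of distinct points $v_1,\dots,v_\ell$ and distinct sets $K_1,\dots,K_\ell$ with $v_i,v_{i+1}\in K_i$, indices being taken modulo $\ell$.

**Definition 1.** Let $g\ge3$. A *$g$-system* of a graph is a family of cliques, called *blocks*, each with at least two vertices, that covers all edges and has no cycle of length at most $g$. The *rank* of a vertex is the number of blocks containing it.

Systems pass to induced subgraphs and to disjoint unions.

**Definition 2.** A non-trivial hereditary property $\Pi$ is *tame* if there are $g\ge3$ and $m\in\{0,1,\dots,\infty\}$ such that:

- **(T1)** $\Pi$ contains every graph having a $g$-system with all ranks at most $m$;
- **(T2)** $\Pi$ contains no non-empty graph having a $g$-system in which all ranks exceed $m$ and all blocks have at least $g$ vertices.

For example, being $K_t$-free is tame, with $m=0$ and $g=t$.

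**Lemma 2.** *A non-trivial hereditary property that contains all cluster graphs and satisfies (a), (b) or (c) is tame.*

**Proof.** A *block graph of rank $m$* is a graph having a system with no cycle at all and with ranks at most $m$. We claim that, for $m\ge1$ and $g$ large, a graph $F$ as in (T2) contains any given block graph $B$ of rank $m+1$ as an induced subgraph.

We may assume that $B$ is connected. Indeed, in each component we can attach a new vertex to a vertex of rank at most 1, and then make the new vertices a block. Take $g\ge|V(B)|$ and embed $B$ outwards from a root. Send the blocks at a vertex to distinct blocks at its image, and the vertices of a block to distinct vertices of its image. The ranks and block sizes of $F$ leave enough room. A collision or an extra edge would give a cycle of length at most $g$ in the system of $F$. This proves the claim.

In case (a), let $m\ge1$ be the supremum of the ranks for which $\Pi$ contains all block graphs. Take $g$ at least as large as every forbidden graph. In a graph as in (T1), any $g$ or fewer vertices induce a block graph of rank $m$, so (T1) holds. If $m<\infty$, the claim gives (T2) after increasing $g$.

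In cases (b) and (c), take $m=1$, so that (T1) concerns only cluster graphs. The line graph of a tree is a block graph of rank 2, so the claim settles (b). For (c), a system as in (T2) has a cycle. The vertices of a shortest one induce a cycle of length greater than $g$. ∎

## 3 Towards a logarithmic gain: large unions of cliques

In this section we prove the following theorem. Hidden constants depend only on $g$.

**Theorem 1.** *For every $g\ge3$ there is $c>0$ with the following property, for all large $\Delta$. Let $G$ have order $n\ge1$ and maximum degree at most $\Delta$. Let $H$ have order $h$, and suppose that*
$$T=\frac{cL}{h\lambda^2}\ge1 .$$
*In expected time polynomial in $n$ and $\Delta$, one can find either an induced copy of $H$ in $G$, or a set $W$ with $|W|\ge Tn/(60\Delta)$ together with a $g$-system of $G[W]$ having at most $|W|/L^2$ blocks.*

For $H=K_3$ the set $W$ is almost independent. Triangle-free graphs with independence number $O(nL/\Delta)$ therefore show that the bound is optimal up to the factor $\lambda^2$.

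We build $W$ from mutually non-adjacent *batches*. When a vertex is considered for $W$, a coin decides whether its neighborhood is removed or has its weight doubled. This device comes from Johansson's coloring method, as presented in [3]. Here a doubled neighborhood is simply recorded. Only in a temporary copy of the state do we turn the recorded sets into cliques and independent sets, and the next batch is drawn from that copy.

### 3.1 A weighted version of Rödl's theorem

The next lemma is an algorithmic form of Rödl's theorem [23], with the bound of Fox and Sudakov [12]. Its first step is the embedding argument of Erdős and Hajnal [10].

A pair of distinct vertices *disagrees* with the color black if it is a non-edge, and with the color white if it is an edge.

**Lemma 3.** *Let $y\ge0$ be a non-zero vector on $U\subseteq V$, and let $0<\delta<1/2$. In time $|U|^{O(1)}2^{O(h\log^2(1/\delta))}$ one can find either an induced copy of $H$, or a decomposition $y=y^1+\dots+y^J$ into non-zero, non-negative pieces, each colored black or white, such that*
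$$\log J=O(h\log^2(1/\delta)),\qquad \sum_i\frac{D_i}{y^i(U)}\le\delta\,y(U).$$
*Here $D_i$ is the sum of $y^i_uy^i_v$ over the pairs that disagree with the color of $y^i$.*

**Proof.** Put $\eta=\delta/4$ and $K=2h/\eta^h$. Let $\Gamma^+(u)=\Gamma(u)$ and $\Gamma^-(u)=V\setminus\Gamma[u]$. We stop whenever a copy of $H$ is found.

*Step 1.* In any set $A_0$ with $y(A_0)>0$ we can find subsets $A,B$, not necessarily disjoint, and a sign $s$ such that
$$y(A),\,y(B)\ge\eta^hy(A_0)/h,\qquad y(\Gamma^s(u)\cap B)\le\eta\,y(B)\quad(u\in A).$$
To do so, try to embed the vertices $1,\dots,h$ of $H$ in order, starting with candidate sets $A_1=\dots=A_h=A_0$. At step $i$, look for $u\in A_i$ whose appropriate set $\Gamma^\pm(u)$ retains an $\eta$ fraction of $y(A_j)$ for every $j>i$. Map $i$ to $u$ and shrink the sets $A_j$ accordingly. If no such $u$ exists, one index $j$ accounts for a $1/h$ fraction of $y(A_i)$. This gives $A$ and $B=A_j$.

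*Step 2.* For a probability vector $\nu$, put $d^s(\nu)=\sum_u\nu_u\,\nu(\Gamma^s(u))$. For integers $a,b\ge0$, we find a probability vector $\nu\le K^{a+b}y/y(A_0)$ on $A_0$ such that
$$d^+(\nu)\le2^{-a}+2\eta\qquad\text{or}\qquad d^-(\nu)\le2^{-b}+2\eta .$$
If $ab=0$, normalize $y$ on $A_0$. Otherwise apply step 1 and suppose, by symmetry, that $s=+$. Recurse on $A$ with parameters $(a-1,b)$ to get $\nu'$. By Markov's inequality, the set $B'=\{v\in B:\nu'(\Gamma(v))\le2\eta\}$ has $y(B')\ge y(B)/2$. Recurse on $B'$ with the same parameters to get $\nu''$.

If $\nu'$ or $\nu''$ satisfies the second alternative, return it. Otherwise return $\nu=(\nu'+\nu'')/2$, for which
$$d^+(\nu)\le\tfrac12(2^{1-a}+2\eta)+\eta=2^{-a}+2\eta .$$

*Step 3.* Take $A_0=U$ and $a=b=\lceil\log(1/\eta)\rceil$. Step 2 makes $O(\eta^{-2})$ calls and gives $\nu$ with $d^+(\nu)\le3\eta$ or $d^-(\nu)\le3\eta$. Subtract the piece $K^{-2a}y(U)\nu$ from $y$, coloring it white in the first case and black in the second. Repeat with the remainder.

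After $\lceil K^{2a}\ln(1/\eta)\rceil$ repetitions, at most an $\eta$ fraction of the original total remains. If it is non-zero, make it the last piece, with either color. All other pieces have $D_i\le3\eta\,y^i(U)^2$, so the required sum is at most $4\eta\,y(U)$. ∎

### 3.2 Extracting one batch

A *state* consists of a *load* $x_v\ge0$ on each vertex and a list $\mathcal U$ of vertex sets, called *bags*. A vertex is *alive* if its load is positive. To *kill* a set is to make its loads zero.

Let $r(v)$ be the number of bags containing $v$, and let $B(v)$ be their union. An edge is *free* if no bag contains both its ends. Put
$$e(x)=\sum_{uv\text{ free}}x_ux_v,\qquad Z(x)=\sum_vx_v\,x(B(v)).$$

**Lemma 4.** *Let $X=x(V)\ge n/(4\Delta)$. Suppose that $e(x)\le X$, $Z(x)\le L^2X$ and $|\mathcal U|\le TX$. Suppose also that every alive vertex has $r(v)\le T$ and $x_v\le2^T/\Delta$.*

*Then in expected polynomial time one can find either an induced copy of $H$, or a non-empty set $C$ of alive vertices such that:*

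1. *at most $|C|/L^3$ bags meet $C$;*
2. *$G[C]$ has a $g$-system, also returned, with at most $|C|/L^3$ blocks.*

**Proof.** We work on a copy $y$ of $x$, and "alive" now refers to $y$. The *trace* of a bag is its set of alive vertices. Note that $T\le L$. We first analyze the procedure as if lemma 3 never returned a copy of $H$, and deal with that event at the end.

*Moves.* A *move* on a bag $U$ starts from a decomposition $y|_U=\sum_{i\le J}y^i$ into non-negative pieces and from probabilities $\pi_i>0$. It draws $i$ and replaces $y|_U$ by $y^i/\pi_i$. The move is *balanced* if $\pi_i=y^i(U)/y(U)$; it then leaves $y(U)$ unchanged. Define
$$\operatorname{Ent}(y)=\sum_vy_v\log(1+\Delta y_v).$$
We use three facts.

- **(M1)** A move preserves the expectation of every $y_v$, and of every product $y_uy_v$ with $\{u,v\}\not\subseteq U$. In particular, it preserves $\mathbb E\,e(y)$.
- **(M2)** A move raises $\mathbb E\operatorname{Ent}$ by at most $\sum_iy^i(U)\log(1/\pi_i)$. For a balanced move this is at most $y(U)\log J$.
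- **(M3)** A balanced move preserves the expectation of $y_v\,y(B(v))$ for every $v$.

For (M2), use $1+\Delta y^i_v/\pi_i\le(1+\Delta y_v)/\pi_i$. For (M3), note that the second factor is unchanged if $v\in U$, and the first is unchanged otherwise.

*Purifying.* To *purify* $U$, make the balanced move given by lemma 3 with $\delta=L^{-9}$. Then give every pair inside $U$ the color of the drawn piece, overwriting any earlier color. A colored pair is *wrong* if it disagrees with its color. Let $D(y)$ be the sum of $y_uy_v$ over the wrong pairs.

Let $\kappa=\Theta(h\lambda^2)$ bound $\log J$. Since $\kappa=O(L)$, a purification takes polynomial time. It raises $\mathbb E\operatorname{Ent}$ by at most $\kappa\,y(U)$. It raises $\mathbb ED$ by at most $\sum_iD_i/\pi_i\le\delta\,y(U)^2$.

*Splitting.* Let $s=y(U\cap U')$ and $t=y(U\setminus U')$. To *split $U$ along $U'$*, make the balanced move whose pieces are the restrictions of $y$ to these two sets. If the drawn piece had probability $\pi$, then purify $U$ with probability $1-\pi$. Nothing is done if $st=0$.

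Consider a pair inside a piece of probability $\pi$. With probability $\pi^2$ that piece is drawn and no purification follows, and then the product of its loads is multiplied by $\pi^{-2}$. So the old colors contribute the same amount to $\mathbb ED$ as before. A purification occurs with probability $2st/(s+t)^2$. Using $t\log(1+s/t)\le2s$, we see that a split raises
$$\mathbb ED\ \text{ by at most }\ 2\delta st,\qquad \mathbb E\operatorname{Ent}\ \text{ by at most }\ s\Big(\log\frac{s+t}{s}+2+2\kappa\Big).\tag{1}$$

Put $\varepsilon=L^{-8g}$, and consider the following procedure.

```
BEGIN (*BATCH*)
(1) FOR each bag U with 0 < y(U) < L^5 at its turn DO
        with probability y(U)/L^5 rescale U to total load L^5,
        and otherwise kill U;
    OD
(2) FOR each bag U with y(U) > 0 at its turn DO purify U; OD
(3) WHILE two bags U, U' have different traces, both have load
          at most L^7, and y(U ∩ U') > ε DO
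        split U along U'; split U' along U;
    OD
(4) select each v with y_v ≤ 1 and y(B(v)) ≤ L^7,
        independently, with probability y_v/2;
    delete one vertex from every selected free edge, wrong pair,
        and cycle of length at most g in the family of traces;
    OUTPUT the set C of remaining selected vertices;
END. (*BATCH*)
```

*Line (1).* Each step is a move with pieces $y|_U$ and $0$. A bag retains positive load with probability at most $x(U)/L^5$, and $\sum_Ux(U)\le TX$. Hence the number $a$ of bags with positive final load satisfies
$$\mathbb Ea\le X/L^4.\tag{2}$$
A step raises $\mathbb EZ$ by at most $L^5y(U)$. All later moves are balanced, so from now on
$$\mathbb EZ\le2L^6X.\tag{3}$$
A step raises $\mathbb E\operatorname{Ent}$ by at most $y(U)\log(L^5/y(U))\le5\lambda\,y(U)+1$. Initially $\operatorname{Ent}\le2TX$. Since $|\mathcal U|\le TX$, we have $\mathbb E\operatorname{Ent}=O(\lambda TX)$ after line (1).

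*Line (2).* This line adds at most $\kappa TX$ to $\mathbb E\operatorname{Ent}$. We have $y(U)^2\le\sum_{v\in U}y_v\,y(B(v))$, and each alive vertex lies in at most $T$ bags. By (M3) and (3), the line adds at most $2\delta TL^6X=O(X/L)$ to $\mathbb ED$.

*Line (3).* After an iteration, either $U\cap U'$ is dead or the two traces coincide. Some alive vertex has died, so there are at most $n$ iterations.

Let $p=y(U\cap U')$ at the start of an iteration, and let $q(v)$ count the distinct traces containing $v$. For an alive vertex, $q(v)$ never increases. It drops for every surviving vertex of $U\cap U'$. By (M1), the iteration lowers $\sum_vy_vq(v)$ by at least $p$ in expectation. Therefore the sum of $p$ over all iterations has expectation at most $TX$.

In each of the two splits, $s$ has expectation $p$. Moreover $s$ is either zero or greater than $\varepsilon$, and $s+t\le2L^7$. By (1), the whole line adds $O(\kappa TX)$ to $\mathbb E\operatorname{Ent}$ and at most $8\delta L^7TX=O(X/L)$ to $\mathbb ED$.

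Since $\kappa T=O(cL)$, we can choose $c$ so that, after line (3),
$$\mathbb E\operatorname{Ent}\le LX/10,\qquad \mathbb ED=O(X/L),\qquad \mathbb E\,e(y)\le X.\tag{4}$$

*Line (4).* The vertices that cannot be selected have total load at most $\operatorname{Ent}/L+Z/L^7$. By (3) and (4), the expected number of selected vertices is at least $9X/20-O(X/L)$. The expected number of selected free edges is at most $X/4$, and that of selected wrong pairs is $O(X/L)$.

A trace containing a selectable vertex has load at most $L^7$. Two distinct such traces share load at most $\varepsilon$. To count the cycles of length $\ell$, choose $v_1$ and the traces $K_\ell,K_1$ containing it. Then choose $v_2,K_2,\dots,v_{\ell-1},K_{\ell-1}$ in order, and finally $v_\ell\in K_{\ell-1}\cap K_\ell$. Given $y$, the expected number of selected short cycles is at most
$$\sum_{\ell=2}^gy(V)\,T^\ell L^{7(\ell-2)}\varepsilon\le y(V)/L .$$
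Together with (2), these estimates give
$$\mathbb E\big[\,|C|-L^3a\,\big]\ge X/5-O(X/L)\ge X/6.\tag{5}$$
Since $|C|\le n$, we have $|C|>L^3a$ with probability at least $1/(24\Delta)$. On this event $C$ is non-empty and item 1 holds.

For item 2, suppose that $u,v\in C$ lie in a common bag. No cycle of length 2 remains, so exactly one trace $K$ contains them. The bags containing both vertices are exactly those whose final trace is $K$. The color of $\{u,v\}$ was thus set by the last purification of one of these bags, and depends only on $K$.

No wrong pair remains, so $K\cap C$ is a clique if this color is black and an independent set if it is white. No free edge remains either. The black sets $K\cap C$ with at least two vertices therefore form a $g$-system of $G[C]$, with at most $a$ blocks.

*Finding $H$.* If a purification finds $H$, we return the copy. For the analysis, set $y=0$ at that moment. All the upper bounds above remain valid, since they concern non-negative quantities. At all times $y(V)\le X+L^5|\mathcal U|\le2L^6X$. If $H$ is found with probability at most $L^{-7}$, then $\mathbb E\,y(V)$ falls by at most $2X/L$, and (5) still holds.

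Thus a run succeeds, in one way or the other, with probability at least $\min\{L^{-7},1/(24\Delta)\}$. We repeat until it does. ∎

**Remark 1.** Polynomial precision suffices. Round loads and pieces down to multiples of $2^{-(n+\Delta)^2}$, and kill bags of load below $2^{-(n+\Delta)}$. The quantities bounded from above are monotone in the loads, and the total load lost is negligible.

### 3.3 Accumulating batches

**Proof of theorem 1.** Put $N=n/\Delta$. We maintain a state $(x,\mathcal U)$, a set $W$, and the potentials
$$\Phi=x(V)-\frac{e(x)}2-\frac1T\sum_vx_vr(v)-\frac{Z(x)}{L^2}-\frac{|\mathcal U|}T,\qquad \Psi=\Phi+\frac{30|W|}T .$$
Potentials that subtract an edge mass from a vertex term also appear in [8, 21].

To *trim* the state, repeatedly kill an alive vertex $v$ whose free neighbors have total load above 2, or for which $r(v)>T$ or $x(B(v))>L^2$. This does not decrease $\Phi$: the first term loses $x_v$, and one of the subtracted terms falls by at least as much.

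```
BEGIN (*GROW*)
    x_v ← 1/Δ for all v; no bags; W ← ∅; trim;
    WHILE Φ ≥ N/4 DO
(1)     apply lemma 4; IF it finds H THEN OUTPUT the copy and stop FI
(2)     kill the batch C and every bag meeting C;
(3)     FOR each z in C with x(Γ(z)) ≤ 4 at its turn DO
            toss a fair coin;
            IF heads THEN add z to W and kill Γ(z)
                     ELSE double the loads on Γ(z) and add the bag Γ(z);
            FI
        OD
(4)     IF lines (2)-(3) raised Ψ by less than |C|/(4T)
            THEN undo line (3) and go back to it; FI
        trim;
    OD
    OUTPUT W;
END. (*GROW*)
```

Each doubling of $x_v$ adds a bag containing $v$, so $x_v\le2^{r(v)}/\Delta$. A trimmed state with $\Phi\ge N/4$ therefore satisfies all the hypotheses of lemma 4. Also, no alive vertex belongs to $W$ or has a neighbor in $W$. Hence $G[W]$ is a disjoint union of induced subgraphs of the batches, and inherits a $g$-system from them.

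In line (2), every killed bag has load at most $L^2$, and every vertex of $C$ has load at most $2^T/\Delta\le1/T$. So $\Phi$ falls by at most $2|C|/T$. Afterwards every alive neighbor of a vertex $z\in C$ is joined to $z$ by a free edge. Thus $x(\Gamma(z))\le2$.

Consider a toss made when $s=x(\Gamma(z))\le4$. It preserves the expectation of every load, and of every product $x_ux_v$ with $\{u,v\}\not\subseteq\Gamma(z)$. An edge inside $\Gamma(z)$ either dies or is covered by the new bag, so $\mathbb E\,e(x)$ does not increase. The expectations of $\sum_vx_vr(v)$, $Z(x)$ and $|\mathcal U|$ increase by at most $s$, $2s^2$ and $1/2$, respectively. The toss therefore lowers $\mathbb E\Phi$ by at most $4.5/T+32/L^2\le5/T$.

By Markov's inequality, each $z\in C$ gets a toss with probability at least $1/2$. So $W$ gains at least $|C|/4$ vertices in expectation, and lines (2) and (3) raise $\mathbb E\Psi$ by at least
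$$\Big(\frac{30}4-2-5\Big)\frac{|C|}T=\frac{|C|}{2T}.$$
The increase is always $O(n)$. The test in line (4) is thus passed with probability $\Omega(1/(nT))$. Each iteration kills an alive vertex, so there are at most $n$ iterations.

Initially $\Psi=\Phi\ge3N/4$, and at the end $\Phi<N/4$. Summing over the batches gives
$$\frac{30|W|}T\ge\frac N2+\frac1{4T}\sum_C|C| .$$
Consequently $|W|\ge TN/60$ and $\sum_C|C|\le120|W|$. The number of blocks is at most $120|W|/L^3\le|W|/L^2$. ∎

## 4 The main result

We combine theorem 1 with subgraph removal [5, 15]. Each call either gives a large feasible set, or gives a subgraph of which every feasible set uses only a small part.

Let $\Pi$ be tame, with parameters $g$ and $m$, and fix a graph $H_0\notin\Pi$. Put $s=\lceil C_0\lambda\rceil$ for a large constant $C_0$. For $k\le L$, choose a graph $H_k$ on $ks$ vertices in which every $s$ vertices contain an induced $H_0$.

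A uniformly random graph has this property with probability at least $1/2$. Indeed, there are at most $2^{2\lambda s}$ sets of size $s$. Each contains $\Omega(s^2)$ subsets of size $|V(H_0)|$ that pairwise share at most one vertex, so it fails with probability $2^{-\Omega(s^2)}$. The property can be checked in time $2^{O(\lambda^2)}\le\Delta$.

We have $\beta(H_k)\le|V(H_k)|/k$. The value of $T$ for $H_k$ in theorem 1 is $T_k=\Theta(L/(k\lambda^3))$. Let $k_0=\Theta(L/\lambda^3)$ be the largest power of two with $T_{k_0}\ge1$.

```
BEGIN (*HER*)
    record a maximal independent set of G; V' ← V; k ← k_0;
    WHILE k ≥ 1 and V' ≠ ∅ DO
        run GROW on G[V'] and H_k;
        IF it returns a copy of H_k THEN remove that copy from V'
        ELSE
            Y ← the vertices of W of rank greater than m;
            IF |Y| ≥ |W|/2 THEN remove Y from V'
                           ELSE record W \ Y; k ← k/2;
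            FI
        FI
    OD
    OUTPUT the largest recorded set;
END. (*HER*)
```

**Proposition 2.** *If $\Pi$ is tame, then HER has ratio $\Omega(L/(\Delta\lambda^4))$ for $\Pi$. Its output has a $g$-system with ranks at most $m$.*

**Proof.** Every recorded set has such a system, and is feasible by (T1).

We show that $\beta(G[Y])\le|Y|/k$ for every removed set $Y$. This is known for copies of $H_k$. In the other case, let $S\subseteq Y$ be feasible. As long as some block meets $S$ in at least one and fewer than $g$ vertices, delete those vertices from $S$. Each block is used at most once. Any remaining vertex still lies in more than $m$ blocks, all with at least $g$ remaining vertices. By (T2), nothing remains. Therefore
$$|S|\le g|W|/L^2\le2g|Y|/L^2\le|Y|/k .$$

Let $n_k$ be the size of $V'$ when stage $k$ begins, or zero if it never begins. Let $n_{1/2}$ be the final size of $V'$. By heredity,
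$$\beta(G)\le n_{1/2}+\sum_kn_k/k .$$
Let $A$ be the size of the output. The independent set gives $A\ge n_{k_0}/(\Delta+1)$, and stage $k$ gives $A\ge T_kn_{k/2}/(120\Delta)$. Each of the $O(\lambda)$ terms above is therefore $O(A\Delta\lambda^3/L)$. ∎

Perfect graphs need one modification. Take $g=3$ and $m=2$. A graph with a 3-system is diamond-free, and its blocks are its maximal cliques of size at least two. Tucker [25] proved that every diamond-free perfect graph has a vertex lying in at most two maximal cliques of size at least three. This gives (T2).

In place of (T1), color the blocks of each recorded set randomly with two colors, and discard the vertices lying in two blocks of the same color. Half the vertices remain in expectation, and we repeat until at least half do. They induce the line graph of a bipartite graph, which is perfect. So proposition 2 holds for perfect graphs, with outputs in the class of line graphs of bipartite graphs.

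In all cases the outputs lie in a subclass of $\Pi$ closed under disjoint union, so proposition 1 applies. If an admissible property contains all cluster graphs, it is tame by lemma 2 or is the class of perfect graphs. If it does not, apply lemma 1 together with the algorithm for the tame property of being $K_t$-free, whose outputs are independent sets. We have proved the following.

**Theorem 2.** *For every admissible property $\Pi$, and in particular for every non-trivial property defined by finitely many forbidden induced subgraphs, W$\Pi$ has a Las Vegas algorithm with ratio*
$$\Omega\!\left(\frac{\log\Delta}{\Delta\,(\log\log\Delta)^5}\right).$$
*Its expected running time is polynomial in the size of the input, with no restriction on $\Delta$.*

## 5 A limit on the ratio for hereditary problems

If $\Pi$ excludes an edgeless graph, feasible sets have size $O(\Delta)$, and the problem is polynomial for fixed $\Delta$. For all other non-trivial properties we extend the hardness bound known for independent set [2, 4]. Reducing degrees by sampling goes back to Trevisan [24].

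We use the following case of a theorem of Chan [7]. Let $p$ be prime, let $M\ge3$, and let $\mathcal K$ be a proper subspace of $\mathbb F_p^M$ in which any two coordinates are independent and uniform. Consider $M$-partite instances, in which every constraint requires a tuple of $M$ distinct variables to lie in a given coset of $\mathcal K$. For every $\varepsilon>0$, it is NP-hard to distinguish instances of value at least $1-\varepsilon$ from instances of value at most $|\mathcal K|/p^M+\varepsilon$. Evaluating linear forms at $M$ pairwise independent vectors gives such a subspace with $|\mathcal K|\le p^2M$.

**Theorem 3.** *Let $\Pi$ be non-trivial and hereditary, and let it contain all edgeless graphs. There is a constant $C$ such that, for every large fixed $\Delta$, no randomized polynomial-time algorithm has ratio $C\log^2\Delta/\Delta$ for $\Pi$ on graphs of maximum degree at most $\Delta$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.*

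**Proof.** By adding vertices to an excluded graph, obtain $H\notin\Pi$ with vertex set $\mathbb F_p$ for some prime $p$. Put
$$M=\lceil2p\ln(2\Delta)\rceil,\qquad \varepsilon=p^{-M},\qquad q=\lfloor\Delta/(100M)\rfloor,\qquad K=100qM^2 .$$
Take an instance with $m_0$ constraints. Give each variable $K$ copies for each of its occurrences, making $N=Km_0M$ copies in all.

Create $n=Km_0q$ vertices independently. Each chooses a uniform constraint, a uniform satisfying tuple, and a uniform copy of each of the $M$ variables. It *assigns* the values of the tuple to these copies. Join two vertices if they assign to some copy two values that are adjacent in $H$.

Delete the vertices of degree above $\Delta$, and those sharing two copies with another vertex. A vertex uses a given copy with probability $1/(Km_0)$. Given its own choices, its expected degree is therefore at most $qM\le\Delta/100$. It shares two copies with another vertex with probability at most $qM^2/K$. So it is deleted with probability at most $1/50$.

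Suppose that the value is at least $1-\varepsilon$. Each vertex agrees with a fixed good assignment with probability at least $1/(2p^2M)$, and the agreeing vertices are pairwise non-adjacent. By Chernoff's and Markov's inequalities, $\beta(G)=\Omega(n/M)$ with probability at least $3/4$.

Suppose now that the value is at most $|\mathcal K|/p^M+\varepsilon$. Let $\tau$ map copies to $\mathbb F_p$. A vertex *avoids* $\tau$ if it assigns to no copy its value under $\tau$. Define a random assignment as follows: each variable picks a uniform copy, and then a uniform value different from the value of that copy under $\tau$. The expected value of this assignment is $|\mathcal K|(p-1)^{-M}$ times the probability that a vertex avoids $\tau$. That probability is thus at most $2(1-1/p)^M\le\Delta^{-2}$.

Put $t=\lceil2N\ln p/\ln\Delta\rceil=O(n/q)$. The probability that $t$ vertices avoid a given $\tau$ is at most
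$$\big(en/(t\Delta^2)\big)^t\le\Delta^{-t}\le p^{-2N}.$$
With high probability this happens for none of the $p^N$ maps. A feasible set cannot assign all $p$ values to one copy, since it would then contain an induced $H$. So it avoids some $\tau$, and $\beta(G)<t$.

The quotient of the two bounds is $O(M/q)=O(\log^2\Delta/\Delta)$. ∎

## 6 Maximum $K_r$-free induced subgraph

We now show that the exponent of $\log\Delta$ in theorem 2 cannot be raised for the whole class. The hard instance is a union of complete $r$-partite graphs. Their sizes and mutual correlations range over $O(\lambda^2)$ scales, and every large candidate solution is caught at one of them.

### 6.1 An analytic lemma

Fix $r\ge4$; hidden constants may depend on $r$. Put
$$J=\lceil\log_{4/3}L\rceil+2,\qquad y_t=\frac18\Big(1+\frac4{r-2}\Big)^{t-J}\quad(0\le t\le J),\qquad \alpha=\frac{y_0}4 .$$
Then $1/\alpha=O(L^{14/(r-2)})$.

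Define a distribution $\mathcal D_t$ on vectors $(p^1,\dots,p^r)$ as follows. With probability $1-\alpha/y_t$, all coordinates are zero. Otherwise one uniformly chosen coordinate is zero and the others equal $y_tr/(r-1)$. Each coordinate has mean $\alpha$, and **at least one coordinate is always zero**.

The variables $\xi^s=(p^s-\alpha)/\sqrt{\alpha(1-\alpha)}$ have pairwise covariance $\rho_t$ and variance $\rho_t+\eta_t$, where
$$\rho_t=\frac1{1-\alpha}\Big(\frac{y_t\,r(r-2)}{(r-1)^2}-\alpha\Big),\qquad \eta_t=\frac{y_t\,r}{(1-\alpha)(r-1)^2}.$$
Thus $0\le\rho_t\le1/4$ and $\rho_{t+1}=\rho_t+4\eta_t$.

Give $\{0,1\}^R$ the product measure of bias $\alpha$, and extend functions on it multilinearly to $[0,1]^R$. Then $f(p)=Q(\xi)$, where $Q(\xi)=\sum_S\hat f(S)\prod_{i\in S}\xi_i$ is the biased Fourier expansion. We call $f$ *$(d,\tau)$-regular* if $\sum_{S\ni i,\,|S|\le d}\hat f(S)^2\le\tau$ for every $i$.

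We use two published tools.

- **Invariance** [17]. Fix a finitely supported, mean-zero random vector in $\mathbb R^r$ whose coordinates have variance at most $1/2$. Fix also a Lipschitz function $\psi$ and $\delta>0$. There are $d,\tau$, independent of $R$, such that the following holds for every $(d,\tau)$-regular $f$ with values in $[0,\Delta]$. The value $\mathbb E\,\psi(Q(\xi^1),\dots,Q(\xi^r))$, computed on $R$ independent copies of the vector, changes by at most $\delta$ when they are replaced by centered Gaussian vectors with the same covariance.
- **Reverse hypercontractivity** [6]. Let $z,z'$ be independent standard Gaussian vectors, and put $U\varphi(z)=\mathbb E_{z'}\,\varphi(z/2+\sqrt3\,z'/2)$. Every positive $\varphi$ satisfies $\mathbb E[1/U\varphi]\le(\mathbb E\sqrt\varphi)^{-2}$.

Finally, put $\gamma_0=1/(20r)$, $\gamma_1=3$ and $\gamma_{i+1}=\lfloor\gamma_i^{4/3}\rfloor$ for $i\ge1$, keeping the $O(\lambda)$ terms that are at most $\Delta$.

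**Lemma 5.** *There is $c_r>0$ such that, for every large $\Delta$, there are $d,\tau$ with the following property. If $f:\{0,1\}^R\to[0,\Delta]$ is $(d,\tau)$-regular and has mean $m\ge1/2$, then for some $t<J$,*
$$\sum_i\gamma_i^2\,\Pr\big[\min_sf(p^s)\ge\gamma_i\big]\ge c_r\,m,$$
*where the $R$ coordinates of $(p^1,\dots,p^r)$ are drawn independently from $\mathcal D_t$.*

**Proof.** Let $\delta$ be sufficiently small in terms of $r$ and $\Delta$. Let $(Z_u)$ be standard Brownian motion in $\mathbb R^R$, and let $\varphi$ be $Q(Z_{1/2})$ truncated to $[0,\Delta]$.

Multiplying the normalized bits by $1/\sqrt2$ amounts to applying a noise operator to $f$, and so keeps $Q$ in $[0,\Delta]$. Invariance, applied to the distance from this interval, gives $\mathbb E|\varphi-Q(Z_{1/2})|\le\delta$. Put $G_u(Z_u)=\mathbb E[\varphi\mid Z_u]$. Since $Q(Z_u)$ is a martingale,
$$\mathbb E\,|G_u(Z_u)-Q(Z_u)|\le\delta,\tag{6}$$
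and $m'=\mathbb E\varphi$ is within $\delta$ of $m$. The function $G_u$ is positive for $u<1/2$.

Let $A_t=\mathbb E\,G_{\rho_t}(Z_{\rho_t})^{3/2}$. The numbers $u_t=\log(A_t/m'^{3/2})$ lie in $[0,L]$. By the choice of $J$, some $t<J$ has $u_{t+1}\le\frac43u_t+1$. For this $t$,
$$A_t^4/A_{t+1}^3\ge m'^{3/2}/8.\tag{7}$$

Let $z_1,\dots,z_r$ be fresh standard Gaussian vectors. The vectors $\zeta^s=Z_{\rho_t}+\sqrt{\eta_t}\,z_s$ have the same covariance as the vectors $\xi^s$. Condition on $Z_{\rho_t}$, and put $\phi(z)=G_{\rho_{t+1}}(Z_{\rho_t}+2\sqrt{\eta_t}\,z)$. Since $\rho_{t+1}=\rho_t+4\eta_t$, we have $G_{\rho_t+\eta_t}(\zeta^s)=U\phi(z_s)$.

Let $Y=\min_sU\phi(z_s)$. Reverse hypercontractivity gives $\mathbb E[1/Y]\le r(\mathbb E\sqrt\phi)^{-2}$. By Jensen's inequality and the Cauchy–Schwarz inequality, still conditionally,
$$\mathbb E\,Y^{3/2}\ge r^{-3/2}\big(\mathbb E\sqrt\phi\big)^3\ge r^{-3/2}\,\frac{(\mathbb E\phi)^6}{(\mathbb E\phi^{3/2})^3}.$$
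Over $Z_{\rho_t}$, the quantity $(\mathbb E\phi)^{3/2}$ averages to $A_t$, and $\mathbb E\phi^{3/2}$ averages to $A_{t+1}$. Hölder's inequality and (7) now give, unconditionally,
$$\mathbb E\,Y^{3/2}\ge r^{-3/2}A_t^4/A_{t+1}^3\ge\frac{m'^{3/2}}{8r^{3/2}} .$$
Apply (6), and then invariance to the $3/2$-th power of the minimum truncated to $[0,\Delta]$. We obtain
$$\mathbb E\,\min_sf(p^s)^{3/2}\ge\frac{m^{3/2}}{10r^{3/2}}.\tag{8}$$

For $0\le u\le\Delta$, the choice of the $\gamma_i$ gives
$$u^{3/2}\le\gamma_0^{3/2}+O(r^2)\sum_i\gamma_i^2\,\mathbf 1[u\ge\gamma_i].$$
The term $\gamma_0^{3/2}$ is less than half the right-hand side of (8). The lemma follows. ∎

### 6.2 The reduction

A unique game consists of a bipartite graph with sides $A,B$ and a permutation $\pi_{ab}$ of $[R]$ on each edge. A labeling $\ell$ satisfies $ab$ if $\ell(a)=\pi_{ab}(\ell(b))$. The Unique Games Conjecture states that for every $\varepsilon>0$ there is $R$ for which it is NP-hard to distinguish games of value at least $1-\varepsilon$ from games of value at most $\varepsilon$. Below, random elements of $A$ and $B$ are the ends of a uniform edge.

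**Theorem 4.** *Assume the Unique Games Conjecture and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. For every $r\ge4$ and every large fixed $\Delta$, no randomized polynomial-time algorithm approximates maximum $K_r$-free induced subgraph within*
$$\frac{(\log\Delta)^{1+15/(r-2)}}{\Delta}$$
*on graphs of maximum degree at most $\Delta$.*

**Proof.** Take $\varepsilon$ small in terms of $r$ and $\Delta$. For a large constant $C_r$, put
$$\theta=\lceil C_rL\rceil,\qquad \Delta'=\lfloor\Delta/(C_r\lambda^2)\rfloor,\qquad q_i=\Delta'/(\theta\gamma_i).$$

*Construction.* A *type* is a pair $z=(b,\omega)\in B\times\{0,1\}^R$. Let $\mu$ be the distribution of a random $b$ and an independent $\alpha$-biased $\omega$. Create $n\mu(z)$ vertices of each type $z$. Here $n$ is polynomially bounded in the size of the game, is large enough for the estimates below, and makes all counts integral.

For each $t<J$ and each $i$, create $n\theta^2\gamma_i^2/\Delta'$ independent *gadgets*, as follows.

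1. Draw a random $a\in A$, and draw $(p^1,\dots,p^r)$ coordinatewise from $\mathcal D_t$.
2. Let $\mu_s$ be the distribution of $(b,\omega\circ\pi_{ab})$, where $b$ is a random neighbor of $a$ and $\omega$ has independent bits with means $p^s$.
3. Put each vertex of type $z$ in part $s$ independently with probability $q_i\mu_s(z)/(n\mu(z))$.
4. Join all pairs of vertices in different parts.

Each part has expected size $q_i$, and $\mu_s$ averages to $\mu$. So each of the $O(\lambda^2)$ pairs $(t,i)$ contributes at most $r^2\Delta'$ to the expected degree of a vertex. The total is at most $\Delta/100$.

Delete the vertices of degree above $\Delta$. Delete also those lying in two parts of one gadget, or on a cycle of length 2 or 3 in the family of gadgets. The expected number of the latter vertices is polynomial in $\Delta/\min_z\mu(z)$ and does not grow with $n$, so it is negligible. In the resulting graph, every clique of size at least two lies in a single gadget and has at most one vertex in each part.

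*Completeness.* Let $\ell$ satisfy a $1-\varepsilon$ fraction of the edges. Let $S$ consist of the $\alpha n$ vertices whose type has $\omega_{\ell(b)}=1$. In each gadget, designate a part $s$ with $p^s_{\ell(a)}=0$.

A vertex of $S$ can enter a designated part only through an unsatisfied edge of the game. The expected number of such vertices is at most $\varepsilon nJ\theta\sum_i\gamma_i\le\alpha n/100$. Removing them leaves a $K_r$-free set. Each vertex has degree above $\Delta$ with probability at most $1/100$. By Markov's inequality, the optimum is at least $\alpha n/2$ with probability at least $3/4$.

*Soundness.* Suppose that the game has value at most $\varepsilon$. Fix a set $S$ of $\sigma=\theta n/\Delta'$ vertices before the gadgets are drawn. Let $f(z)$ be the number of its vertices of type $z$, divided by $\sigma\mu(z)$. Then $f$ has mean 1 and takes values in $[0,\Delta]$. Put $f_a(\omega)=\mathbb E_b\,f(b,\omega\circ\pi_{ab})$, where $b$ is a random neighbor of $a$.

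With probability at least $1-1/(4\Delta)$ over $a$, the function $f_a$ is $(d,\tau)$-regular. This is the usual decoding argument [19]. Otherwise, label $a$ by an influential coordinate of $f_a$, and label $b$ by a random one of the boundedly many influential coordinates of $f(b,\cdot)$. By convexity of influences, this satisfies a fraction of the edges bounded below in terms of $d,\tau,\Delta$ alone, contradicting the choice of $\varepsilon$.

Hence the regular functions $f_a$ of mean at least $1/2$ account for at least $1/4$ of the mean of $f$. Lemma 5 gives
$$\sum_{t,i}\gamma_i^2\,\Pr_{a,\mathcal D_t}\big[\min_sf_a(p^s)\ge\gamma_i\big]\ge c_r/4.\tag{9}$$

Given $a$ and the vectors $p^s$, the expected number of vertices of $S$ in part $s$ is $f_a(p^s)/\gamma_i$. If all these expectations are at least 1, then $S$ meets all $r$ parts with probability at least $2^{-r}$. There are $\sigma\theta\gamma_i^2$ independent gadgets for each pair $(t,i)$. By (9), the probability that $S$ misses a part of every gadget is at most $\exp(-2^{-r}c_r\sigma\theta/4)$.

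There are at most $(e\Delta)^\sigma$ choices of $S$. For $C_r$ large, with high probability every set of size $\sigma$ meets all the parts of some gadget. If such a set survives the deletions, it contains $K_r$. The optimum is therefore less than $\sigma$.

The quotient of the two bounds is
$$\frac{2\theta}{\alpha\Delta'}=O\!\left(\frac{L^{1+14/(r-2)}\,\lambda^2}{\Delta}\right),$$
which is below the stated ratio for large $\Delta$. ∎

For $r\ge18$, the exponent in theorem 4 is less than 2. Under the same assumptions, comparison with [3] shows that maximum $K_r$-free induced subgraph is strictly harder to approximate than independent set in graphs of large fixed degree.
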